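# The number of bootstrap samples needed for bumping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bumping minimizes a target criterion over $B$ bootstrap fits of a more convenient working criterion. We determine how large $B$ must be for the result to be asymptotically equivalent to the exact minimizer. The parameter has fixed dimension $k$, the working criterion is smooth, convex and compatible with the target, and the bootstrap samples have size $m\le n$. Let $a_n=o(m)$ be the convergence rate of the target estimate, and put $\tau=a_n/\sqrt m$. Under moment conditions and standard conditions on the target, equivalence holds if $B/\tau^k\to\infty$ and $\tau^2\log B\to\infty$. Under a nondegeneracy condition, both requirements are necessary. For least median of squares with smooth symmetric unimodal errors, bumped from least squares by the ordinary bootstrap, the requirement is $\log B/n^{1/3}\to\infty$. We find the limit distribution when $B\to\infty$ at or below this threshold. For incompatible criteria with light-tailed scores, we identify the exponential growth rate of $B$ that separates equivalence from inconsistency.

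**Key words and phrases:** bootstrap, stochastic search, cube root asymptotics, least median of squares, moderate deviations

## 1 Introduction

The bootstrap of Efron (1979) can be used to search a parameter space as well as to measure accuracy. Beran & Millar (1987) used it to approximate minimum distance procedures. Tibshirani & Knight (1999) developed the idea into *bumping*: fit a convenient criterion to each of $B$ bootstrap samples, and keep the fit that does best on the criterion of real interest.

The main theorem of Tibshirani and Knight says that a sufficiently large fixed $B$ brings the bumping estimate close to the exact minimizer, on the scale of the latter's sampling error. It assumes that the rescaled bootstrap distribution is close in total variation to a density that is bounded below on compact sets. This excludes the nonparametric bootstrap, whose distribution has finite support. As those authors point out, the theorem also leaves out one of their main examples, the least median of squares (LMS) estimate of Rousseeuw (1984), which converges at rate $n^{1/3}$.

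Dümbgen, Samworth & Schuhmacher (2013) treated discrete resampling schemes for least squares. They showed that any $B\to\infty$ produces a fit within $o_p(n^{-1/2})$ of the true parameter. Their argument, like that of Beran and Millar, works when the bootstrap fits and the target vary on the same scale.

In this paper we allow the two scales to differ. For smooth convex working criteria, and under the conditions of section 2, we give a necessary and sufficient condition on the number and size of the bootstrap samples. One consequence is that, with the ordinary bootstrap, no polynomial number of least squares fits reproduces LMS. With samples of size $n^{2/3}$, any $B\to\infty$ does.

Section 3 contains the main theorem. Section 4 describes the estimate when $B$ is too small, and section 5 applies both results to LMS. Incompatible criteria are treated in section 6. Section 7 discusses related work and the limits of the results.

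## 2 The bumping procedure and its assumptions

Let $z_1,z_2,\dots$ be independent with distribution $P$, and suppose that the first $n$ are observed. A target criterion $R(\theta)$, computed from the data, is minimized over $\mathbb R^k$ at $\hat\theta$. The working criterion $\sum_i\ell(z_i,\theta)$ is minimized at $\tilde\theta$.

We draw $B$ bootstrap samples, each of size $m$ with replacement, and minimize the working criterion on each to obtain $\theta^{*1},\dots,\theta^{*B}$. These fits and $\tilde\theta$ are the *candidates*. The bumping estimate $\hat\theta^B$ is the candidate with the smallest $R$. Ties are broken arbitrarily, and a sample whose criterion has no minimizer supplies no candidate.

Both $m$ and $B$ are nonrandom and may depend on $n$. We write $P^*$ for probability given the data, $\theta^*$ for a single bootstrap fit, and $\mu g$ for $\int g\,d\mu$. The letters $c,C$ denote positive constants. Outer probability is used where needed.

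### 2.1 Conditions on the target

For a point $\theta_0$ and constants $a_n\to\infty$, $c_n>0$, define

$$U_n=a_n(\hat\theta-\theta_0),\qquad U_{n,B}=a_n(\hat\theta^B-\theta_0),\qquad Z_n(t)=c_n\{R(\theta_0+t/a_n)-R(\theta_0)\}.$$

We call bumping *valid* if $U_{n,B}-U_n\to_p0$. The conditions on the target are:

(a) $Z_n\to_d Z$ in the uniform norm on every compact set, where $Z$ has continuous paths and an almost surely unique minimizer $U$.

(b) $\sup\{|t|:Z_n(t)\le1\}=O_p(1)$.

Condition (b) strengthens the assumption $U_n=O_p(1)$ of Tibshirani and Knight. It excludes distant near-minimizers, which a growing set of candidates could find.

We use the argmin theorem in the following form (van der Vaart & Wellner 1996, Theorem 3.2.2). If processes converge as in (a), then any tight sequence that minimizes them to within $o_p(1)$ converges in distribution to the minimizer of the limit. In particular $U_n\to_dU$.

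### 2.2 Conditions on the working criterion

(c) The function $\ell(z,\cdot)$ is convex and differentiable, with gradient $\psi(z,\cdot)$. For $\theta,\theta'$ in a fixed ball around $\theta_0$,
$$|\psi(z,\theta)|\le F(z),\qquad|\psi(z,\theta)-\psi(z,\theta')|\le F(z)|\theta-\theta'|,$$
where $F\ge1$ and $PF^q<\infty$ for some $q\ge2$. For almost every $z$, the map $\psi(z,\cdot)$ is continuously differentiable in some neighbourhood of $\theta_0$, with derivative $\dot\psi(z)$ at $\theta_0$. The matrices $H=P\dot\psi$ and $\Omega=\operatorname{Var}\psi(z,\theta_0)$ are positive definite.

(d) The criteria are compatible: $P\psi(\cdot,\theta_0)=0$.

Under (c) and (d), $\sqrt n(\tilde\theta-\theta_0)\to_dN(0,\Sigma)$ with $\Sigma=H^{-1}\Omega H^{-1}$; this follows from (A2) in the Appendix. We put $\|v\|=(v^T\Sigma^{-1}v)^{1/2}$. The scores may have a discrete distribution.

## 3 Bumping with a growing number of samples

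The relevant quantity is the spread of the bootstrap fits relative to that of the target estimate,

$$\tau=a_n/\sqrt m .$$

A Gaussian calculation suggests what to expect.

**Example 1.** *Gaussian candidates.*

Suppose that the fits were exactly $N(\tilde\theta,\Sigma/m)$ and that $\hat\theta-\tilde\theta=t/a_n$. The expected number of fits within $\eta/a_n$ of $\hat\theta$ would be proportional to

$$B\tau^{-k}\int_{|u-t|\le\eta}\exp\{-\|u\|^2/(2\tau^2)\}\,du .$$

For large $\tau$ the fits are spread thinly, and $B$ must overcome the factor $\tau^{-k}$. For small $\tau$ they seldom reach $\hat\theta$, and $B$ must overcome the exponential factor. In both cases the probability of a hit tends to zero, so bootstrap consistency alone does not justify the calculation. $\diamond$

We need two lemmas. The first is essentially the argument of Tibshirani and Knight, and it applies to candidates generated in any way.

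**Lemma 1.** Under (a) and (b), bumping is valid if and only if the distance from $\hat\theta$ to the nearest candidate is $o_p(1/a_n)$.

Proof:

Necessity is immediate. For sufficiency, note that $Z_n(U_n)\le0$, so $U_n=O_p(1)$ by (b). Condition (a) implies asymptotic equicontinuity on compact sets. Comparison with the nearest candidate therefore gives $Z_n(U_{n,B})\le Z_n(U_n)+o_p(1)$. Hence $U_{n,B}=O_p(1)$, again by (b).

For a large closed ball $K$ and $\eta>0$, let

$$\Delta(g)=\inf\{\max(g(s),g(t)):s,t\in K,\ |s-t|\ge\eta\}-\inf_Kg .$$

This functional is continuous in the uniform norm, and $\Delta(Z)>0$ when $U\in K$. If $U_n$ and $U_{n,B}$ lie in $K$ and are at least $\eta$ apart, then $\Delta(Z_n)\le o_p(1)$. By the portmanteau theorem, the probability of this event has limit superior at most $P(U\notin K)$. Now let $K$ increase. $\diamond$

The second lemma supplies the Gaussian bounds of Example 1 for the actual bootstrap.

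**Lemma 2.** Assume (c), (d) and $n^{1/q}=O(m)$. The following statements hold for almost every data sequence. Let $\delta_n=O(n^{-1/q})$, let $h_n\to0$ with $h_n\sqrt m\to\infty$, and put

$$p_n=P^*\big(|\theta^*-\tilde\theta-\delta_n|\le h_n/\sqrt m\big).$$

Then for all large $n$:

(i) $p_n\le Ch_n^k$;

(ii) $p_n\ge ch_n^k\exp\{-(\tfrac12+o(1))m\|\delta_n\|^2\}$.

Moreover, if $r_n=O(n^{-1/q})$ and $mr_n^2\to\infty$, then

(iii) $P^*(\|\theta^*-\tilde\theta\|>r_n)\le\exp\{-(\tfrac12+o(1))mr_n^2\}$.

The same is true when $z_i$ is sampled with probability proportional to $w(z_i)$, where $w>0$, $Pw=1$ and $P(wF^2)<\infty$. In that case (d) and $\Sigma$ refer to the distribution $w\,dP$, and $\tilde\theta$ is the weighted fit.

The proof is in the Appendix. Since the data sequence is fixed first, $\delta_n$ may depend on it. When $\delta_n=O_p(n^{-1/q})$, we apply the lemma on the events $|\delta_n|\le Kn^{-1/q}$ and then let $K\to\infty$.

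**Theorem 1.** Suppose that (a)–(d) hold and that

$$n^{1/q}=O(a_n),\qquad a_n=o(m),\qquad m\le n. \tag{1}$$

Then bumping is valid if

$$B/\tau^k\to\infty\qquad\text{and}\qquad\tau^2\log B\to\infty. \tag{2}$$

Suppose in addition that

(e) $\liminf_nP(a_n|\hat\theta-\tilde\theta|>C)>0$ for every $C$.

Then bumping is valid only if (2) holds.

Proof:

Put $\delta_n=\hat\theta-\tilde\theta$, so that $\delta_n=O_p(a_n^{-1}+n^{-1/2})=O_p(n^{-1/q})$.

*Sufficiency.* Condition (2) implies $B\to\infty$. Choose $\omega_n\to0$ so slowly that

$$\omega_n\min(\sqrt m,\,m/a_n)\to\infty,\qquad\omega_n^k\min(B/\tau^k,\,B^{1/2})\to\infty .$$

Set $h_n=\omega_n\min(1,1/\tau)$. Then $h_n\sqrt m\to\infty$ and $h_n/\sqrt m\le\omega_n/a_n$. On the event $|\delta_n|\le K(a_n^{-1}+n^{-1/2})$, Lemma 2(ii) and $m\le n$ give

$$Bp_n\ge cBh_n^k\exp\{-C_K(1+\tau^{-2})\}. \tag{3}$$

If $\tau\ge1$, this is at least $c_K\omega_n^kB/\tau^k$. If $\tau<1$, it is at least $c_K\omega_n^kB^{1/2}$ as soon as $\tau^2\log B\ge2C_K$. Thus $Bp_n\to_p\infty$. The conditional probability that no fit lies within $\omega_n/a_n$ of $\hat\theta$ is at most $\exp(-Bp_n)$, so Lemma 1 applies.

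*Necessity.* Suppose that bumping is valid and (2) fails. Pass to a subsequence on which $\tau\to\tau_0\in[0,\infty]$ and one of the two quantities in (2) is bounded.

If $\tau_0>0$, then $B/\tau^k$ is bounded in either case. By validity, there is a sequence $\omega_n\to0$ with $P(|U_{n,B}-U_n|>\omega_n)\to0$. We may enlarge it so that $\omega_nm/a_n\to\infty$. Apply Lemma 2(i) with $h_n=\omega_n/\tau$. The conditional probability that some bootstrap fit lies within $\omega_n/a_n$ of $\hat\theta$ is at most $CB(\omega_n/\tau)^k$, which tends to zero. So with probability tending to one the winning candidate is $\tilde\theta$, and $a_n|\hat\theta-\tilde\theta|\le\omega_n$. This contradicts (e).

If $\tau_0=0$, then $B/\tau^k\to\infty$, so $\tau^2\log B\le C_0$ for some $C_0$. Take $C_1^2>2C_0$ and $r_n=C_1/a_n$. By Lemma 2(iii),

$$B\,P^*(\|\theta^*-\tilde\theta\|>r_n)\le\exp\{(C_0-C_1^2/2+o(1))/\tau^2\}\to0 .$$

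Hence $a_n\|\hat\theta^B-\tilde\theta\|\le C_1$ with probability tending to one. Together with validity, this again contradicts (e). $\diamond$

Some condition like (e) is needed, since $\tilde\theta$ is a candidate and might already equal $\hat\theta$. Condition (e) holds in each of these cases:

1. $a_n=o(\sqrt n)$ and $U$ has unbounded support.
2. $a_n=\sqrt n$ and $\sqrt n(\hat\theta-\tilde\theta)$ has a normal limit with nonzero covariance.
3. $a_n/\sqrt n\to\infty$.

Under the conditions of the theorem, including (e), every sequence $B\to\infty$ gives validity if and only if $m$ is of exact order $a_n^2$. Smaller samples carry a polynomial cost in $\tau$, and larger samples an exponential cost in $\tau^{-2}$.

## 4 Bumping with too few samples

When $\tau^2\log B$ stays bounded and $B\to\infty$, the candidates fill an ellipsoid, and bumping minimizes the target over that ellipsoid. Define

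$$r_n=(2\log B/m)^{1/2},\qquad\mathcal E=\{t:\|t\|\le1\}.$$

**Theorem 2.** Suppose that (c) and (d) hold, $m\le n$, $B\to\infty$ and $r_n=O(n^{-1/q})$. Then the set of candidates, centred at $\theta_0$ and divided by $r_n$, converges in probability to $\mathcal E$ in Hausdorff distance.

Suppose also that, for some constants $d_n>0$, the processes

$$Y_n(t)=d_n\{R(\theta_0+r_nt)-R(\theta_0)\}$$

converge in distribution, uniformly on compact sets, to a continuous process $Y$ with an almost surely unique minimizer over $\mathcal E$. Then

$$(\hat\theta^B-\theta_0)/r_n\to_d\operatorname{argmin}_{t\in\mathcal E}Y(t).$$

Proof:

We have $mr_n^2=2\log B\to\infty$. This gives $n^{1/q}=O(m)$ and $(\tilde\theta-\theta_0)/r_n\to_p0$, so we may centre at $\tilde\theta$.

For $\eta>0$, Lemma 2(iii) bounds the expected number of fits outside $\tilde\theta+(1+\eta)r_n\mathcal E$, given the data, by $B^{1-(1+\eta)^2+o(1)}$. This tends to zero.

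Next fix $t$ with $\|t\|<1$. Take $\delta_n=r_nt$ and $h_n=(\log B)^{-1/2}$. Then $h_n\sqrt m=\sqrt2/r_n\to\infty$ and $h_n/\sqrt m=o(r_n)$. Lemma 2(ii) gives

$$Bp_n\ge c(\log B)^{-k/2}B^{1-\|t\|^2+o(1)}\to\infty .$$

So with probability tending to one, some rescaled candidate lies within $o(1)$ of $t$. Finitely many such points $t$ form an $\eta$-net of $\mathcal E$, which proves the first assertion.

Let $T_n$ be the point of $\mathcal E$ nearest to $(\hat\theta^B-\theta_0)/r_n$. The two points differ by $o_p(1)$. The first assertion and asymptotic equicontinuity give $Y_n(T_n)\le\inf_{\mathcal E}Y_n+o_p(1)$. The argmin theorem on $\mathcal E$ completes the proof. $\diamond$

## 5 Bumping for least median of squares

Consider the regression $y=x^T\theta_0+\epsilon$ under the following assumptions.

(L) The variables $x$ and $\epsilon$ are independent, $Q=Exx^T$ is positive definite, $E|x|^6<\infty$ and $E|\epsilon|^3<\infty$. The error density $f$ is symmetric, is nonincreasing on $[0,\infty)$, and has a bounded continuous derivative. At the median $s_0$ of $|\epsilon|$, we have $f'(s_0)<0$.

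The working criterion is least squares. The target $R(\theta)$ is the $j$th smallest absolute residual, with $j=\lfloor n/2\rfloor+1$. Squaring it changes neither $\hat\theta$ nor $\hat\theta^B$.

Write $\sigma^2=E\epsilon^2$. Let $W$ be the continuous centred Gaussian process with $W(0)=0$ and

$$E\{W(t)-W(t')\}^2=2f(s_0)\,E|x^T(t-t')| .$$

**Corollary.** Assume (L), $m\le n$ and $n^{1/3}=o(m)$.

1. We have $n^{1/3}(\hat\theta^B-\hat\theta)\to_p0$ if and only if
$$B\,(m/n^{2/3})^{k/2}\to\infty\qquad\text{and}\qquad n^{2/3}(\log B)/m\to\infty .$$
For $m=n$, this is the condition $\log B/n^{1/3}\to\infty$.

2. If $B\to\infty$ and $n^{1/3}r_n\to\rho\in[0,\infty)$, then
$$(\hat\theta^B-\theta_0)/r_n\to_d\operatorname*{argmin}_{t^TQt\le\sigma^2}\big\{W(t)+\rho^{3/2}|f'(s_0)|\,t^TQt\big\}.$$

Proof:

Conditions (c) and (d) hold with $q=3$, $F=1+|x||\epsilon|+|x|^2$ and $\Sigma=\sigma^2Q^{-1}$. To check the conditions on the target we follow Kim & Pollard (1990), who found the limit law of $\hat\theta$. We need their expansion on scales below $n^{-1/3}$ as well.

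*The mean.* Let $G_n(\delta,u)$ be the fraction of observations with $|\epsilon_i-x_i^T\delta|\le s_0+u$. Let $G$ be its expectation, and put $\nu_n=G_n-G$. Taylor's formula and dominated convergence give, as $(\delta,u)\to0$,

$$G(\delta,u)-G(0,u)=f'(s_0)\,\delta^TQ\delta+o(|\delta|^2). \tag{4}$$

Also $\partial G(0,u)/\partial u=2f(s_0+u)$, and $f(s_0)>0$. The probability $P(|\epsilon-v|\le s_0)$ is nonincreasing in $|v|$ and has a negative second derivative at zero. Since $Q$ is positive definite, it follows that

$$G(\delta,0)\le\tfrac12-c\min(|\delta|^2,1)\quad\text{for all }\delta. \tag{5}$$

*The fluctuations.* The sets counted by $G_n$ form a VC class. For $|\delta|+|u|\le r$, their indicators differ from the indicator at $(0,0)$ only where $\big||\epsilon|-s_0\big|\le r(1+|x|)$. This event has probability $O(r)$. The maximal inequality for VC classes (van der Vaart & Wellner 1996, Theorem 2.14.1) therefore gives

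$$E\sup_{|\delta|+|u|\le r}|\nu_n(\delta,u)-\nu_n(0,0)|\le C(r/n)^{1/2}.$$

Summing over dyadic shells, as in Lemma 4.1 of Kim and Pollard, we obtain for each $\eta>0$, uniformly near the origin,

$$|\nu_n(\delta,u)-\nu_n(0,0)|\le\eta(|\delta|^2+u^2)+O_p(n^{-2/3}). \tag{6}$$

Now let $b_n$ satisfy $\sqrt n\,b_n\to\infty$ and $n^{1/3}b_n\to\rho<\infty$. Put $\gamma_n=(b_n/n)^{1/2}$ and

$$W_n(t,w)=\gamma_n^{-1}\{\nu_n(b_nt,b_nw)-\nu_n(0,0)\}.$$

On a compact set, this is an empirical process indexed by differences of VC indicators multiplied by $b_n^{-1/2}$. Its envelope has bounded second moment and is $o(\sqrt n)$. Its increments have second moments $O(|t-t'|+|w-w'|)$, and its covariances converge. These are the hypotheses of Theorem 2.11.22 of van der Vaart and Wellner. So $W_n$ converges to a continuous Gaussian process, whose restriction to $w=0$ is $W$.

*The criterion.* Let $u_n=R(\theta_0)-s_0$, which is $O_p(n^{-1/2})$. Almost surely $G_n(0,u_n)=j/n$, so

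$$R(\theta_0+\delta)\le s_0+u\iff G_n(\delta,u)\ge G_n(0,u_n). \tag{7}$$

Both $u_n/b_n$ and $\gamma_n/b_n$ tend to zero in probability, and $b_n^2/\gamma_n\to\rho^{3/2}$. By (4) and asymptotic equicontinuity, uniformly for bounded $(t,v)$,

$$\frac{G_n(b_nt,u_n+\gamma_nv)-G_n(0,u_n)}{\gamma_n}=2f(s_0)v+W_n(t,0)+\rho^{3/2}f'(s_0)\,t^TQt+o_p(1).$$

The left side is nondecreasing in $v$. Solving by means of (7) gives, uniformly on compact sets,

$$\frac{2f(s_0)}{\gamma_n}\{R(\theta_0+b_nt)-R(\theta_0)\}=-W_n(t,0)+\rho^{3/2}|f'(s_0)|\,t^TQt+o_p(1). \tag{8}$$

A continuous Gaussian process on a $\sigma$-compact set, all of whose increments have positive variance, almost surely has at most one minimizer (Kim and Pollard, Lemma 2.6). Since $-W$ has the same law as $W$, part 2 follows from (8) with $b_n=r_n$ and Theorem 2.

*Conditions (a), (b) and (e).* Take $b_n=n^{-1/3}$ in (8). The limit is $Z(t)=W(t)+|f'(s_0)|t^TQt$. Because the covariance of $W$ is homogeneous of degree one, $Z(t)\to\infty$ almost surely as $|t|\to\infty$ (Kim and Pollard, Lemma 2.5). This gives (a).

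By (7), $Z_n(n^{1/3}\delta)\le1$ means that $G_n(\delta,u_n')\ge G_n(0,u_n)$, where $u_n'=u_n+n^{-2/3}/(2f(s_0))$. The Glivenko–Cantelli theorem and (5) show that all such $\delta$ are uniformly $o_p(1)$. Then (4) and (6), with $\eta$ small, give $0\le-c|\delta|^2+O_p(n^{-2/3})$. This is (b).

Finally, fix $C$. Choose $t_1$ so large that $\operatorname{Var}W(t_1)\ge4\operatorname{Var}W(t)$ whenever $|t|\le C$. For such $t$ we can write $W(t)=\beta(t)W(t_1)+W^\perp(t)$, with $|\beta(t)|\le\frac12$ and $W^\perp$ independent of $W(t_1)$. When $W(t_1)$ is sufficiently negative, $Z(t_1)<\min_{|t|\le C}Z(t)$. Thus $P(|U|>C)>0$, which gives (e). Part 1 now follows from Theorem 1. $\diamond$

**Example 2.** *An arcsine limit.*

Take the location model $x\equiv1$ under (L), with $m=n$, $B\to\infty$ and $\log B=o(n^{1/3})$. Then $W$ is a two-sided Brownian motion, and the drift in part 2 vanishes. By Lévy's arcsine law,

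$$\Big(\frac n{2\sigma^2\log B}\Big)^{1/2}(\hat\theta^B-\theta_0)$$

has limiting density $1/(\pi\sqrt{1-t^2})$ on $(-1,1)$. So the bumping estimate converges faster than the LMS estimate it is meant to approximate, and more slowly than the sample mean. $\diamond$

## 6 Bumping with incompatible criteria

Condition (d) can fail, for example when a fixed fraction of outliers biases the working estimate. Bumping can still be valid, but only at an exponential cost. In this section $\psi_0=\psi(\cdot,\theta_0)$.

**Theorem 3.** Suppose that (a)–(c) and (1) hold, that $P\psi_0\ne0$, and that $Pe^{sF}<\infty$ for all $s$. Suppose also that $Pe^{\lambda^T\psi_0}$ attains its minimum over $\lambda$ at some $\lambda_0$, and write this minimum as $e^{-I}$. Then $I>0$, and:

1. If $\liminf(\log B)/m>I$, bumping is valid.
2. If $\limsup(\log B)/m<I$, there is an $\eta>0$ such that, with probability tending to one, no candidate lies within $\eta$ of $\theta_0$.

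Proof:

The function being minimized equals one at $\lambda=0$ and has a nonzero gradient there, so $I>0$. Let $P_n$ be the empirical distribution, and let $S$ be the sum of $\psi_0$ over a bootstrap sample $z_1^*,\dots,z_m^*$. Since the working score vanishes at $\theta^*$, condition (c) gives, for $\theta^*$ near $\theta_0$,

$$|S|\le|\theta^*-\theta_0|\sum_iF(z_i^*). \tag{9}$$

For part 1, put $w=\exp(\lambda_0^T\psi_0+I)$. Then $Pw=1$ and $P(w\psi_0)=0$. Because $w>0$ and $\dot\psi$ is positive semidefinite, (c) and (d) hold under $w\,dP$. By (A2) the weighted fit is $\theta_0+O_p(n^{-1/2})$.

Choose $\omega_n\to0$ so that $h_n=\omega_n\min(1,1/\tau)$ satisfies $h_n\sqrt m\to\infty$. Let $D$ be the event $|\theta^*-\hat\theta|\le h_n/\sqrt m$, and let $P^w$ denote weighted resampling. As in (3), Lemma 2(ii) gives $P^w(D)\ge\exp\{-o_p(m)\}$, since $h_n\ge m^{-1/2}$ eventually and $\tau^{-2}=o(m)$.

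On $D$ we have $\theta^*-\theta_0=O_p(n^{-1/q})$. Also $\max_{i\le n}F(z_i)=o(n^{1/q})$ almost surely. So (9) shows that $|S|=o_p(m)$ uniformly on $D$. A change of measure gives

$$P^*(D)=\big(P_ne^{\lambda_0^T\psi_0}\big)^m\,E^w\big[e^{-\lambda_0^TS};D\big]\ge\exp\{-m(I+o_p(1))\}.$$

Hence $BP^*(D)\to_p\infty$, and Lemma 1 applies.

For part 2, if $|\theta^*-\theta_0|\le\eta$, then $\lambda_0^TS+\eta|\lambda_0|\sum_iF(z_i^*)\ge0$ by (9). Markov's inequality gives

$$P^*(|\theta^*-\theta_0|\le\eta)\le\big(P_n\exp\{\lambda_0^T\psi_0+\eta|\lambda_0|F\}\big)^m .$$

The base converges almost surely, and its limit tends to $e^{-I}$ as $\eta\to0$. For small $\eta$, a union bound therefore excludes all $B$ fits. The original fit is excluded too, since $|\tilde\theta-\theta_0|\le\eta$ would imply $|P_n\psi_0|\le\eta P_nF$. $\diamond$

Suppose that $P$ mixes a compatible distribution with a fraction $\alpha\in(0,1)$ of outliers. Jensen's inequality gives $e^{-I}>1-\alpha$. The threshold $e^{mI}$ is thus exponentially smaller than $(1-\alpha)^{-m}$, the approximate number of samples needed to see one that contains no outliers.

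## 7 Some further issues

### 7.1 Relationship to earlier work

When $\tau$ is bounded away from zero and infinity, the sufficiency part of Theorem 1 follows from weak convergence. This is the reasoning of Beran & Millar (1987) and Dümbgen et al. (2013), and we claim no novelty for that case. The latter authors also obtain a $B^{-1/k}$ nearest-neighbour law for the limiting Gaussian candidates, with $n\to\infty$ taken first. Hawkins & Olive (2002) showed that resampling algorithms for high-breakdown regression, chiefly those based on elemental subsets, generally converge more slowly than the estimates they approximate. We know of no earlier version of the criterion (2), the threshold $\log B\asymp n^{1/3}$, or the limit laws in part 2 of the Corollary.

Several of our tools are classical. Limit sets for samples from a fixed distribution are studied by Davis, Mulrow & Resnick (1988), and argmin theorems over converging sets by Cox (2022). Exponential tilting of bootstrap M-estimates appears in Field, Robinson & Ronchetti (2008). The exponent $I$ is the usual bootstrap large deviation rate; see Trashorras & Wintenberger (2014). The Fourier arguments in the Appendix are in the style of Stone (1965) and Esseen (1968).

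### 7.2 The moment condition

The third moment of the errors in (L) cannot be replaced by a lower one. Take $x\equiv1$, $m=n$ and Student errors with $\alpha\in(2,3)$ degrees of freedom. The verification of (a), (b) and (e) is unchanged.

Let $d$ be the deviation from $\bar y$ of the most extreme observation on the same side of $\bar y$ as $\hat\theta$. It has exact order $n^{1/\alpha}$ in probability, so

$$l=\lfloor n(\hat\theta-\bar y)/d\rfloor=O_p(n^{2/3-1/\alpha}).$$

A bootstrap sample contains exactly $l$ copies of this observation with probability at least $l^{-l}/4$. Given that event, its mean has expectation $\hat\theta+O(|d|/n)$ and variance $O_p(1/n)$. By Chebyshev's inequality and Lemma 1, bumping is valid with $\log B\sim n^\gamma$ for any $\gamma>2/3-1/\alpha$. Such a $\gamma$ can be smaller than $1/3$.

### 7.3 Cases not covered

We have not treated growing dimension, nonconvex working criteria such as trees, or the boundary case $(\log B)/m\to I$ of Theorem 3. The restriction $a_n=o(m)$ reflects possible discreteness of the scores: bootstrap means of binary data lie on a grid of spacing $1/m$, however large $B$ is.

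## Appendix: proof of Lemma 2

Let $P_n$ be the distribution from which the bootstrap observations are drawn. For small $r>0$, define

$$\xi_r(z)=\sup\frac{|\psi(z,\theta')-\psi(z,\theta)-\dot\psi(z)(\theta'-\theta)|}{|\theta'-\theta|},$$

where the supremum is over distinct $\theta,\theta'$ within $r$ of $\theta_0$. By (c), $\xi_r\le2F$ and $P\xi_r\to0$ as $r\to0$.

Two facts hold for almost every data sequence. First, $M_n=\max_{i\le n}F(z_i)=o(n^{1/q})$. Second, $P_ng\to Pg$ when $g$ is any of the following: $F$; $F^2 1\{F>K\}$ for an integer $K\ge0$; $\xi_r$ for rational $r$; or an entry of $\psi$, $\psi\psi^T$ or $\dot\psi$ at $\theta_0$.

We fix such a sequence and use nothing else about it. For weighted sampling the same facts hold with $w\,dP$ in place of $P$, so the proof covers that case too.

**Step 1: the score equation.** Let $\kappa$ be the smallest eigenvalue of $H$. Given $0<\eta<\kappa/2$, choose a rational $r$ with $P\xi_r<\eta/2$. Call a distribution $\mu$ *regular* if $|\mu\dot\psi-H|+\mu\xi_r\le\eta$. Mixtures of regular distributions are regular.

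For regular $\mu$, put $\Psi(\theta)=\mu\psi(\cdot,\theta)$. For $\theta,\theta'$ within $r$ of $\theta_0$,

$$|\Psi(\theta')-\Psi(\theta)-H(\theta'-\theta)|\le\eta|\theta'-\theta|. \tag{A1}$$

Suppose that $|\theta-\theta_0|\le r/2$ and $|\Psi(\theta)|<\kappa r/4$. Then (A1) gives $(\theta'-\theta)^T\Psi(\theta')>0$ on the sphere $|\theta'-\theta|=r/2$. By convexity, the criterion with gradient $\Psi$ attains its minimum, and does so only inside this sphere. By (A1), its minimizer $\theta_\mu$ is unique and satisfies

$$|\theta_\mu-\theta|\le2|\Psi(\theta)|/\kappa,\qquad|H(\theta_\mu-\theta)+\Psi(\theta)|\le2\eta|\Psi(\theta)|/\kappa. \tag{A2}$$

For each $\eta$, the distribution $P_n$ is eventually regular. Hence $\tilde\theta\to\theta_0$. Put $\theta_n=\tilde\theta+\delta_n$ and $\psi_n=\psi(\cdot,\theta_n)$. Then (A1) and (c) give

$$P_n\psi_n=H\delta_n+o(|\delta_n|),\qquad P_n\psi_n\psi_n^T\to\Omega. \tag{A3}$$

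**Step 2: sums in small balls.** Let $\mu_n$ be distributions whose densities with respect to $P_n$ tend to one uniformly. Let $S_j$ be the sum of $\psi_n$ over $j$ independent draws from $\mu_n$, and write $P^\circ$ for this sampling scheme. We claim that, for large $n$, for $m/3\le j\le m$, and for all $s$ above a fixed constant,

$$\sup_xP^\circ(|S_j-x|\le s)\le C(s/\sqrt m)^k. \tag{A4}$$

If also $\mu_n\psi_n=0$, $s\to\infty$ and $s=o(\sqrt m)$, we claim that

$$P^\circ(|S_m|\le s)\ge c(s/\sqrt m)^k. \tag{A5}$$

Under $\mu_n$, the covariance of $\psi_n$ tends to $\Omega$, and $|\psi_n|^2\le F^2$ is uniformly integrable. A second-order expansion of the characteristic function $\phi_n$ of $\psi_n$ therefore gives $|\phi_n(t)|\le e^{-c|t|^2}$ on a fixed ball $|t|\le b$. When the mean is zero, it also gives $\phi_n(t/\sqrt m)^m\to e^{-t^T\Omega t/2}$.

Let $g$ be a Schwartz function whose Fourier transform $\hat g$ has compact support. Then

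$$E^\circ g\Big(\frac{S_j-x}s\Big)=\Big(\frac s{2\pi}\Big)^k\int\hat g(st)\,e^{-it^Tx}\,\phi_n(t)^j\,dt. \tag{A6}$$

For large $s$, only $|t|\le b$ contributes.

Fix such a function $g_0$ with $0\le g_0\le1$ and $g_0(0)>0$. A suitable dilation and multiple of $g_0$ majorizes the indicator of the unit ball, and (A6) then gives (A4).

For large $K$, the function $g(x)=(1-|x|^2)g_0(Kx)$ minorizes that indicator and has a positive integral. Its Fourier transform again has compact support. Put $x=0$ and $j=m$ in (A6), and replace $t$ by $t/\sqrt m$. By dominated convergence, $(\sqrt m/s)^kE^\circ g(S_m/s)$ has a positive limit. This proves (A5).

In the remaining steps we split the bootstrap sample into two halves, of sizes $m_1,m_2\ge m/3$.

**Step 3: proof of (i).** Take $\mu_n=P_n$, and let $\bar F_1,\bar F_2$ be the averages of $F$ over the two halves. If $|\theta^*-\theta_n|\le h_n/\sqrt m$, then the Lipschitz condition in (c) gives

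$$|S_m|\le h_n\sqrt m\,\max(\bar F_1,\bar F_2).$$

Condition on one half, and apply (A4) to the other. This yields $p_n\le Ch_n^k(E^*\bar F_1^k+E^*\bar F_2^k)$. Eventually $M_n\le m_l$, and $e^x\le1+2x$ on $[0,1]$. Therefore

$$E^*e^{\bar F_l}=\big(P_ne^{F/m_l}\big)^{m_l}\le\exp(2P_nF)=O(1),$$

and (i) follows.

**Step 4: proof of (ii).** Let $\Lambda_n(\lambda)=\log P_ne^{\lambda^T\psi_n}$. We have $|\delta_n|M_n\to0$. So, uniformly over $|\lambda|\le C|\delta_n|$, the tilted densities $e^{\lambda^T\psi_n-\Lambda_n(\lambda)}$ tend to one, and the Hessian of $\Lambda_n$ tends to $\Omega$. By (A3), on this ball,

$$\Lambda_n(\lambda)=\lambda^TH\delta_n+\tfrac12\lambda^T\Omega\lambda+o(|\delta_n|^2).$$

For large $C$, the minimum is attained at an interior point $\lambda_n$, and

$$\Lambda_n(\lambda_n)=-(\tfrac12+o(1))\|\delta_n\|^2 .$$

If $\delta_n=0$, take $\lambda_n=0$. Let $\mu_n$ be the tilt of $P_n$ at $\lambda_n$, so that $\mu_n\psi_n=0$.

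Fix $\eta=\kappa/4$ and $s=\kappa h_n\sqrt m/2$. Let $A$ be the event that $|S_m|\le s$ and the empirical distributions of both halves are regular. By (A2), the event $A$ implies $|\theta^*-\theta_n|\le h_n/\sqrt m$.

By Chebyshev's inequality, each half is irregular with $P^\circ$-probability $o(1)$. Conditioning on that half and applying (A4) to the other gives

$$P^\circ(|S_m|\le s,\ \text{some half is irregular})=o(h_n^k).$$

Hence $P^\circ(A)\ge ch_n^k$ by (A5). Undoing the tilt,

$$p_n\ge E^\circ\big[e^{m\Lambda_n(\lambda_n)-\lambda_n^TS_m};A\big]\ge ch_n^k\exp\{m\Lambda_n(\lambda_n)-Ch_n\sqrt m\,|\delta_n|\}.$$

Since $h_n\sqrt m\,|\delta_n|\le h_n(1+m|\delta_n|^2)$ and $h_n\to0$, this proves (ii).

**Step 5: proof of (iii).** Take $\delta_n=0$ and $\mu_n=P_n$, so that $P_n\psi_n=0$. Let $\eta$ be small. The entries of $\dot\psi$ and the function $\xi_r$ are bounded by $2M_n$ on the data and have bounded variances. By Bernstein's inequality, the bootstrap sample is irregular with probability at most $C\exp(-c_\eta m/M_n)$. This is negligible, because $M_nr_n^2\to0$.

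Note that $\|H^{-1}v\|=|\Omega^{-1/2}v|$. If the sample is regular and $|\Omega^{-1/2}S_m|\le(1-C\eta)mr_n$, then (A2) gives $\|\theta^*-\tilde\theta\|\le r_n$. Here $C$ does not depend on $\eta$.

If $|\Omega^{-1/2}S_m|$ exceeds this bound, then $u^T\Omega^{-1/2}S_m>(1-C'\eta)mr_n$ for some $u$ in a fixed finite $\eta$-net of the unit sphere. The summands have mean zero and variance $1+o(1)$, and they are $O(M_n)$ with $M_nr_n\to0$. Bernstein's inequality bounds the probability of each such event by

$$\exp\{-(\tfrac12+o(1))(1-C'\eta)^2mr_n^2\}.$$

Since $mr_n^2\to\infty$ and $\eta$ is arbitrary, (iii) follows. $\diamond$
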